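# Large deviations for linear regression at fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replica calculation by Bartolucci, Caccioli, Caravelli and Vivo predicts the large deviations of the minimal training loss of regularized regression, averaged over a Gaussian design. We ask how far this description can be strengthened to hold for one typical design. We consider $P$ predictors and $N$ observations with $P/N\to r$, Gaussian noise, and even convex separable regularizers that vanish only at zero, such as Ridge and Lasso. The teacher has a frozen part of finite variance and may have a resampled centred Gaussian part. We prove an exact formula for the fixed-design rate function. It covers the lower tail for every $r$, and both tails when $r<1$ and the teacher is entirely frozen. In this range, the fixed-design and design-averaged rates agree if and only if the frozen part vanishes, and the formula then reduces to the replica prediction. Otherwise the average exceeds the fixed-design probability of every deviation by an exponential factor. Two examples show that the ratio of the rates is unbounded.

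*Introduction –* Regularized least squares is a standard way to fit a linear model, and its minimal cost, the training loss, is a first diagnostic of the fit. In many experiments the design matrix is set once, by the instrument or the cohort, and only the noise changes on repetition. To judge whether a loss is surprising, one then needs its distribution for that design.

For Gaussian designs and convex regularizers, the typical behaviour is known rigorously [1,2]. Bartolucci *et al.* [3] used the replica method of Fyodorov and Le Doussal [4] to predict the probability of exponentially rare losses, averaged over the design. One of their checks hints at a stronger statement. For Ridge with a centred Gaussian teacher, they compute the generating function conditionally on the design and identify it with the replica result. We study how far this agreement extends.

The closest rigorous work is by Dembo and Zeitouni [5], who found both the fixed-matrix and the averaged rate function for quadratic optimization on the sphere. Like the Ridge check, their argument relies on diagonalization, which is unavailable for Lasso. Other rigorous results treat disorder-averaged deviations of spin-glass ground states [6], of empirical risk minimizers [7], and of the Ridge risk [8]. Cui, Saglietti and Zdeborová [9] gave a replica calculation with two levels of overlap for subsets of a fixed data pool. We know of no earlier fixed-design rate function for the training loss with a non-quadratic regularizer in this regime.

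*Model –* Let $X$ be an $N\times P$ standard Gaussian matrix, set $A=X/\sqrt P$, and let $P/N\to r\in(0,\infty)$. The responses and the minimal loss are

$$\mathbf y=A\boldsymbol\beta+\boldsymbol\epsilon,\qquad \mathcal E=\min_{\mathbf w}\Big\{\tfrac12|\mathbf y-A\mathbf w|^2+\sum_{j}g(w_j)\Big\}.\tag{1}$$

Throughout, $g:\mathbb R\to[0,\infty)$ is convex, even, and zero exactly at the origin. The teacher is $\beta_j=b_j+\sqrt\nu\,\omega_j$ with $\nu\ge0$. The $b_j$ are i.i.d. copies of a variable $b$ with $\mathbb Eb^2<\infty$. The vectors $\boldsymbol\epsilon,\boldsymbol\omega$ are standard Gaussian, and all sources of randomness are independent.

We freeze $(X,\mathbf b)$ and resample $(\boldsymbol\epsilon,\boldsymbol\omega)$. Write $\mathbb P_{\rm fix}$ for the resulting conditional law and $\mathbb P$ for the fully averaged law studied in [3]. The case $\nu=0$ is the classical fixed-design model. Define

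$$\Phi_P(s)=-\frac1P\log\mathbb E_{\rm fix}\,e^{-s\mathcal E},\qquad s\in I:=\begin{cases}(-1,\infty),&\nu=0,\\ [0,\infty),&\nu>0.\end{cases}\tag{2}$$

*Summary of results –* The formula involves a susceptibility $\chi$, a variance $\Delta$ and a squared bias $\bar q$. They are nonnegative and satisfy $\chi+s\Delta\ge0$. From them we form

$$\begin{gathered}q=\bar q+\Delta,\qquad x=1+\chi+s(1+\Delta),\qquad \kappa=\frac1{r(1+\chi)},\\ \delta=\frac{\kappa(1+\Delta)}x,\qquad\bar\rho=\frac{\bar q}{rx^2},\qquad\rho=\bar\rho+\delta .\end{gathered}\tag{3}$$

Take independent standard Gaussians $\bar z,z,\omega$, and put $\beta=b+\sqrt\nu\,\omega$ and $\phi=\sqrt{\bar\rho}\,\bar z+\sqrt\delta\,z$. The single-site problem is

$$m=\min_w\Big\{\frac\kappa2(\beta-w)^2+\phi(\beta-w)+g(w)\Big\},\tag{4}$$

and $v=\beta-w$ is the error at its minimizer. Let $\langle\cdot\rangle$ be the normalized average over $(z,\omega)$ with weight $e^{-sm}$, at fixed $(b,\bar z)$. The saddle-point equations are

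$$\chi=-\mathbb E\langle\partial_\phi v\rangle,\qquad q=\mathbb E\langle v^2\rangle,\qquad\bar q=\mathbb E\big[\langle v\rangle^2\big].\tag{5}$$

We write $b=0$ when $b$ vanishes almost surely. In that case we require $\bar q=0$.

**Theorem 1 (fixed design).**

(a) For every $s\in I\setminus\{0\}$, Eqs. (5) have a solution. For any solution, $\Phi_P(s)$ converges in probability to

$$\begin{aligned}\Phi_{\rm fix}(s)={}&\frac1{2r}\Big[\log\frac x{1+\chi}+\frac{s\bar q}x\Big]-\frac s2(\kappa q-\rho\chi)\\&+\frac{s^2}2(\rho q-\bar\rho\bar q)-\mathbb E_{b,\bar z}\log\mathbb E_{z,\omega}\,e^{-sm}.\end{aligned}\tag{6}$$

(b) With $\Phi_{\rm fix}(0)=0$, this function is concave and $C^1$ on $I$, and $\mathcal E/P\to\xi_\star:=\Phi_{\rm fix}'(0)>0$ in probability. Put $\xi_c=\sup_I\Phi_{\rm fix}'\ge\xi_\star$. If $r<1$ and $\nu=0$, then $\xi_c=\infty$.

(c) Let $0<\xi<\xi_c$ with $\xi\ne\xi_\star$. Let $\mathcal T_\xi$ be the event $\{\mathcal E\le P\xi\}$ if $\xi<\xi_\star$, and $\{\mathcal E\ge P\xi\}$ if $\xi>\xi_\star$. Then, in probability,

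$$-\frac1P\log\mathbb P_{\rm fix}(\mathcal T_\xi)\to\psi_{\rm fix}(\xi):=\sup_{s\in I}\{\Phi_{\rm fix}(s)-s\xi\}.\tag{7}$$

Equation (6) has the shape of a one-step replica-symmetry-breaking action with block parameter $s$. For $b=0$, set $q_0=q$, $\hat\chi=\kappa/2$ and $\hat q_0=-\rho/2$. Then (6) is exactly the formula of [3] for the teacher $\mathcal N(0,\nu)$, and one integration by parts turns (5) into its saddle-point equations. The next result shows that, within our model, the agreement with the design average stops there.

**Theorem 2 (dichotomy).** Let $0<\xi<\xi_c$ with $\xi\ne\xi_\star$.

(a) If $b=0$, then $-\frac1P\log\mathbb P(\mathcal T_\xi)\to\psi_{\rm fix}(\xi)$.

(b) Otherwise there is $c>0$ such that $\mathbb P(\mathcal T_\xi)\ge e^{cP}\,\mathbb P_{\rm fix}(\mathcal T_\xi)$ with probability tending to one.

Part (b) applies at every $\xi>0$ other than $\xi_\star$ to the Ridge and Lasso examples in Fig. 2 of [3], where $\beta_j=1$ and $r=0.75$. The averaged tails shown there are therefore carried by atypical designs. The discrepancy is not bounded by any constant factor in the rate.

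**Theorem 3 (examples).** In each case there are $c,C>0$ such that the bound on $\mathbb P$ holds for large $P$, and the bound on $\mathbb P_{\rm fix}$ holds with probability tending to one.

(a) Fix $r<1$, $g$ and $\xi>0$. Let $\beta_j=\pm R$, with signs either frozen or resampled independently of $(X,\boldsymbol\epsilon)$. For every $R\ge C$,

$$\mathbb P(\mathcal E\le P\xi)\ge e^{-CP\log R},\qquad\mathbb P_{\rm fix}(\mathcal E\le P\xi)\le e^{-cPR^2}.$$

(b) Fix $r>1$, $g(w)=\lambda|w|/2$ with $\lambda>0$, and $\boldsymbol\beta=0$. For every $\xi\ge C$,

$$\mathbb P(\mathcal E\ge P\xi)\ge e^{-2P\xi},\qquad\mathbb P_{\rm fix}(\mathcal E\ge P\xi)\le e^{-cP\xi^2}.$$

By (a), the Gaussian teacher in Theorem 2(a) cannot be replaced by an arbitrary bounded symmetric one. By (b), the condition $\xi<\xi_c$ cannot be dropped.

*Sketch of the derivation –* We interpolate between the regression and the single-site problem, in the Hamilton–Jacobi form developed by Guerra [10] and Mourrat [11]. The key fact is that the tilted law of the resampled variables stays strongly log-concave along the whole path, even for negative $s$. Log-concavity makes overlaps concentrate, as in [12,13]. It also bounds the second derivatives of the free energy. A Gronwall argument then shows that any solution of (5) propagates along the path, so no uniqueness theorem for (5) is needed.

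The gradient of the free energy in the design is proportional to the tilted mean of the outer product of the residual and the estimation error. If $b=0$, both factors have mean zero, and the free energy concentrates faster than any exponential. Otherwise the residual has a macroscopic component along $A\mathbf b$. Stretching the design in this direction changes the loss at first order and costs probability only at second order.

*Conclusions and Outlook –* In the range of Theorem 1, the replica formula of [3] is exact for a single typical design when there is no frozen signal. Any frozen signal splits the estimation error into bias and variance, and a fixed-design experiment is then governed by (6).

We have not determined the rate beyond $\xi_c$. This leaves open the upper tail for $\nu>0$, and the part above $\xi_c$ for $r\ge1$. For Lasso, the dual constraints form a two-sided perceptron problem, so we conjecture that glassy behaviour appears in the far upper tail when $r>1$.

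---

# Supplemental Material

## S1. Standard tools

Constants $c,C>0$ do not depend on $P$, and "w.h.p." means with probability tending to one. We condition on a sequence $(b_j)$ for which the required laws of large numbers hold, so that $|\mathbf b|^2\le CP$. Derivatives of locally Lipschitz functions are taken almost everywhere.

If $U(Y)-\gamma|Y|^2/2$ is convex on $\mathbb R^d$ with $\gamma>0$, the probability measure proportional to $e^{-U}$ satisfies

$$\operatorname{Var}O\le\gamma^{-1}\langle|\nabla O|^2\rangle,\qquad\langle|Y|^4\rangle^{1/2}\le C_\gamma\big(d+|\nabla U(0)|^2\big).\tag{S1}$$

The first bound is the Brascamp–Lieb inequality [14]. The second follows from it and from $d=\langle Y\cdot\nabla U\rangle\ge\langle\gamma|Y|^2+Y\cdot\nabla U(0)\rangle$. We also use Prékopa's theorem that marginals of log-concave functions are log-concave [14].

A 1-Lipschitz function of a standard Gaussian vector deviates from its median by more than $\eta$ with probability at most $2e^{-\eta^2/2}$. Outside an event with the same probability bound, the $\min(N,P)$ singular values of $X$ lie between $|\sqrt N-\sqrt P|-\eta$ and $\sqrt N+\sqrt P+\eta$ [15].

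We need the following standard Kashin-type inequality with an arbitrarily large exponent.

**Lemma 1.** For every $M$ there is $C$ such that, for large $P$ and with probability at least $1-e^{-MP}$,

$$\|A\|\le C,\qquad|\mathbf w|\le C\big(|A\mathbf w|+|\mathbf w|_1/\sqrt P\big)\quad\text{for all }\mathbf w.\tag{S2}$$

*Proof.* The singular-value bound gives $\|A\|\le C_1$. Let $k=\lfloor\min(N,P)/2\rfloor$. The $k$-sparse unit vectors have an $\eta$-net of size at most $2^P(3/\eta)^k$. Each net point has $|A\mathbf w|\le2C_1\eta$ with probability at most $(C_2\eta)^N$. For small $\eta$, a union bound gives $|A\mathbf w|\ge C_1\eta|\mathbf w|$ for all $k$-sparse vectors, with the required probability. Apply this to the $k$ largest entries of a general $\mathbf w$. The remaining entries have norm at most $|\mathbf w|_1/\sqrt k$. ∎

## S2. Solutions of the saddle-point equations

Fix $s\in I\setminus\{0\}$. Let $\mathcal C$ be the cone of nonnegative $(\chi,\Delta,\bar q)$ with $\chi+s\Delta\ge0$, restricted to $\bar q=0$ if $b=0$. On $\mathcal C$ we have $x\ge1+s>0$ and $\kappa-s\delta=1/(rx)$.

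### A. The single-site measure

Put $a=\beta+\phi/\kappa$ and $\mathcal M(a)=\min_w\{\frac\kappa2(a-w)^2+g(w)\}$, so that $m=\mathcal M(a)-\phi^2/(2\kappa)$. The minimizer $w(a)$ and the function

$$h(a):=\mathcal M'(a)=\kappa(a-w)=\kappa v+\phi$$

are odd and nondecreasing. Also $w'\le1$, and $hw\ge g(w)$ because $h\in\partial g(w)$.

Completing the square in $z$ shows that, under $\langle\cdot\rangle$, the field $a$ has density proportional to

$$\exp\Big[-\frac{(a-\bar a)^2}{2\sigma^2}-s\mathcal M(a)\Big],\qquad\bar a=b+\sqrt{r\bar q}\,\bar z,\quad\sigma^2=r(1+\Delta)+\nu.\tag{S3}$$

This density is strongly log-concave, since $0\le\mathcal M''\le\kappa$ and $1/\kappa+s\sigma^2=rx+s\nu\ge rx$. Integration by parts gives

$$\big\langle[w-\bar a+(rx+s\nu)h]\,\varphi(a)\big\rangle=\sigma^2\langle\varphi'(a)\rangle.\tag{S4}$$

The means $\langle w\rangle$ and $\langle h\rangle$ are odd functions of $\bar a$. Their derivatives are their covariances with $a/\sigma^2$. Hence the first is nondecreasing and the second is strictly increasing. Taking $\varphi=1$ in (S4) gives $\partial_{\bar a}\langle h\rangle\le1/(rx)$. Subtracting the value of $\langle h\rangle$ at $b=0$, which is odd in $\bar z$, we obtain

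$$0\le\mu:=\mathbb E\,b\langle h\rangle\le\frac{\mathbb Eb^2}{r(1+s)},\qquad\mu>0\text{ unless }b=0.\tag{S5}$$

Integration by parts in $z$ gives $\langle h\rangle=\sqrt{\bar\rho}\,\bar z+\langle v\rangle/(rx)$, so $\mu=\mathbb E\,b\langle v\rangle/(rx)$. Thus every solution of (5) has $\bar q>0$ unless $b=0$.

Finally, put $\varrho=(|w|-|\bar a|)_+$ and take $\varphi=\operatorname{sign}(w)\varrho^3$ in (S4). This gives $\langle\varrho^4\rangle\le3\sigma^2\langle\varrho^2\rangle$, and therefore

$$\langle\varrho^4\rangle\le9\sigma^4.\tag{S6}$$

### B. Existence

Define

$$\mathsf S(\chi,\Delta,\bar q)=\big(\mathbb E\langle w'\rangle/\kappa,\ \mathbb E\operatorname{Var}v,\ \mathbb E\langle v\rangle^2\big).$$

Its fixed points are the solutions of (5). Single-site second moments are at most $C(1+b^2+\bar z^2)$, locally uniformly on $\mathcal C$. So $\mathsf S$ is continuous by dominated convergence, using (S4) with $\varphi=w$ for its first component.

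The map $\mathsf S$ preserves $\mathcal C$. For $s>0$ the cone inequality is automatic. For $s<0$ we have $\nu=0$, and $\langle w'\rangle/\kappa+s\operatorname{Var}v$ is the response of $\langle w\rangle$ to a shift of $\phi$. This response equals $rx\,\partial_{\bar a}\langle w\rangle\ge0$. If $b=0$ and $\bar q=0$, symmetry gives $\langle v\rangle=0$.

Apply Brouwer's theorem to $\mathsf S$ followed by the radial retraction onto a large ball. It then suffices to bound the solutions of

$$(\chi,\Delta,\bar q)=\tau\,\mathsf S(\chi,\Delta,\bar q)$$

uniformly in $\tau\in(0,1]$. For such a solution, integration by parts in $z$ and $\bar z$ gives

$$\tau\,\mathbb E\langle hv\rangle=\kappa q-\rho\chi-s(\rho q-\bar\rho\bar q)=(1+s)\rho-\kappa\ge-1/r.$$

The second equality is the identity $x\rho+s\bar q\delta=\kappa(1+q)$, which follows from (3).

Next use $g(w)\le h\beta-hv$ and $s\sqrt\nu\langle\omega h\rangle=1-\langle\omega^2\rangle$. Together with (S5), they give

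$$\tau\,\mathbb E\langle g(w)\rangle+\frac\tau s\,\mathbb E\langle\omega^2-1\rangle\le C.$$

The second term vanishes if $\nu=0$, and $s>0$ otherwise. Since $g(w)\ge g(1)(|w|-1)$, both $\tau\mathbb E\langle|w|\rangle$ and $\tau\mathbb E\langle\beta^2\rangle$ are bounded.

The variable $(|w|-|b|)_+$ therefore has first moment at most $C/\tau$. By (S6), its fourth moment is at most $C(1+q)^2$. Hölder's inequality yields

$$q=\tau\,\mathbb E\langle v^2\rangle\le C+C(1+q)^{2/3},$$

so $q$ is bounded.

Suppose now that $\chi\to\infty$ along such solutions. Then $\kappa\to0$, and $w(a)\to0$ for each $a$, because $g(w)\le\kappa a^2/2$. Hence the integral of $w'$ over any bounded interval tends to zero. At fixed $(b,\bar z)$, the densities (S3) are eventually dominated by a multiple of one Gaussian density. Since $0\le w'\le1$, it follows that $\mathbb E\langle w'\rangle\to0$. This contradicts $\mathbb E\langle w'\rangle\ge\kappa\chi\to1/r$. Thus (5) has a solution.

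## S3. The interpolating model

Fix any solution of (5). Introduce standard Gaussian vectors $\bar{\boldsymbol\epsilon}\in\mathbb R^N$ and $\bar{\mathbf z},\mathbf z\in\mathbb R^P$. The barred vectors are frozen, and $Y=(\boldsymbol\epsilon,\mathbf z,\boldsymbol\omega)$ is resampled. For parameters $\theta=(\Gamma,D,B,\hat\Gamma,\hat D,\hat B,\ell)$, put

$$\mathbf n=\sqrt B\,\bar{\boldsymbol\epsilon}+\sqrt D\,\boldsymbol\epsilon,\qquad\boldsymbol\phi=\sqrt{\hat B}\,\bar{\mathbf z}+\sqrt{\hat D}\,\mathbf z,\qquad\boldsymbol\beta=\ell\mathbf b+\sqrt\nu\,\boldsymbol\omega .$$

With $\mathbf v=\boldsymbol\beta-\mathbf w$, define

$$L=\sqrt t\,\mathbf u\cdot A\mathbf v+\mathbf u\cdot\mathbf n-\frac\Gamma2|\mathbf u|^2+\boldsymbol\phi\cdot\mathbf v+\frac{\hat\Gamma}2|\mathbf v|^2+\sum_jg(w_j),$$

$$\mathcal E_t=\min_{\mathbf w}\max_{\mathbf u}L,\qquad F=-\frac1s\log\mathbb E_Y\,e^{-s\mathcal E_t},\qquad f_P(t,\theta)=\frac{\mathbb EF}P.$$

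From now on, $(\mathbf u,\mathbf w)$ denotes the saddle point. The bracket $\langle\cdot\rangle$ averages over $Y$ with density proportional to $e^{-U}$, where $U=|Y|^2/2+s\mathcal E_t$.

The path $\theta(t)$ has $\ell=1$ and

$$(\Gamma-1,\,D-1,\,B,\,\hat\Gamma,\,\hat D,\,\hat B)=(1-t)\,(\chi,\Delta,\bar q,\kappa,\delta,\bar\rho).\tag{S7}$$

At $t=1$ we recover the regression, with $sF=P\Phi_P(s)$. If $b=0$, we keep $B=\hat B=0$ and remove $B,\hat B,\ell$ from the parameter list. In that case $\langle\mathbf u\rangle=\langle\mathbf v\rangle=0$ by symmetry. In either case, all retained parameters are positive for $t<1$.

**Lemma 2.** Along the path, $U$ is strongly convex, uniformly in $t\in[0,1]$, $\ell$, $P$ and the frozen variables. For $t\le t_1<1$, this remains true for $\theta$ near $\theta(t)$.

*Proof.* Maximizing over $\mathbf u$ gives

$$\mathcal E_t+\frac{|\boldsymbol\phi|^2}{2\hat\Gamma}=\min_{\mathbf w}\Big\{\frac{|\mathbf n+\sqrt tA\mathbf v|^2}{2\Gamma}+\frac{\hat\Gamma}2\Big|\mathbf v+\frac{\boldsymbol\phi}{\hat\Gamma}\Big|^2+\sum_jg(w_j)\Big\}.\tag{S8}$$

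At $t=1$ the terms containing $\hat\Gamma$ are absent. The right side is jointly convex in $(\mathbf n,\boldsymbol\phi,\boldsymbol\beta)$. For $s>0$ we conclude that $\nabla^2U\ge1-s\hat D/\hat\Gamma$. This equals $(1+\chi)/x$ on the path for $t<1$, while $\nabla^2U\ge1$ at $t=1$.

For $s<0$ we have $\nu=0$. The function $\mathcal E_t-|\mathbf n|^2/(2\Gamma)$ is a minimum of affine functions of $(\mathbf n,\boldsymbol\phi)$, so it is concave. Hence $\nabla^2U\ge1+sD/\Gamma$. On the path,

$$1+\frac{sD}\Gamma=\frac{1+s+(1-t)(\chi+s\Delta)}\Gamma\ge\frac{1+s}{1+\chi}.\qquad∎$$

Define the finite-size order parameters by

$$\begin{aligned}P\kappa_P&=\mathbb E\langle\operatorname{div}_{\mathbf n}\mathbf u\rangle,&P\rho_P&=\mathbb E\langle|\mathbf u|^2\rangle,&P\bar\rho_P&=\mathbb E|\langle\mathbf u\rangle|^2,\\P\chi_P&=-\mathbb E\langle\operatorname{div}_{\boldsymbol\phi}\mathbf v\rangle,&Pq_P&=\mathbb E\langle|\mathbf v|^2\rangle,&P\bar q_P&=\mathbb E|\langle\mathbf v\rangle|^2,\end{aligned}$$

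and $\mu_P=\partial_\ell f_P$. Collect them in a vector $\mathbf o_P$, and let $\mathbf o=(\kappa,\rho,\bar\rho,\chi,q,\bar q,\mu)$. The envelope theorem and Gaussian integration by parts give

$$\begin{aligned}2\partial_\Gamma f_P&=-\rho_P,&2\partial_Df_P&=\kappa_P-s\rho_P,&2\partial_Bf_P&=\kappa_P-s(\rho_P-\bar\rho_P),\\2\partial_{\hat\Gamma}f_P&=q_P,&2\partial_{\hat D}f_P&=-\chi_P-sq_P,&2\partial_{\hat B}f_P&=-\chi_P-s(q_P-\bar q_P).\end{aligned}\tag{S9}$$

Since $s\ne0$, the gradient $\nabla_\theta f_P$ is a fixed invertible linear function of $\mathbf o_P$. For $b=0$, the three identically zero components of $\mathbf o_P$ are omitted.

**Lemma 3.** Fix $t_1<1$. Uniformly for $t\le t_1$, $\ell\in[0,2]$ and the other parameters near $\theta(t)$,

$$|\nabla_\theta^2f_P|\le C,\qquad\operatorname{Var}F\le CP,\qquad2\partial_tf_P=\mathcal H(\mathbf o_P)+O(P^{-1/2}),$$

where $\mathcal H$ is the quadratic form $\mathcal H(\mathbf o)=\kappa q-\rho\chi-s(\rho q-\bar\rho\bar q)$.

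*Proof.* Let $W=(\mathbf u,\mathbf w,Y,\bar{\boldsymbol\epsilon},\bar{\mathbf z},\mathbf b)$. Write $K$ for any quantity bounded by a polynomial in $\|A\|$, $|\bar{\boldsymbol\epsilon}|/\sqrt P$ and $|\bar{\mathbf z}|/\sqrt P$. All moments of $K$ are bounded uniformly in $P$.

*Stability.* The function $L$ is strongly concave in $\mathbf u$ and strongly convex in $\mathbf w$. By strong monotonicity, if its data vary so that $L$ changes at rate $\dot L$, the saddle point moves at speed at most $C|\nabla_{\mathbf u,\mathbf w}\dot L|$. In particular, the saddle point is $C$-Lipschitz in $(\mathbf n,\boldsymbol\phi)$ and $C(1+\|A\|)$-Lipschitz in $\boldsymbol\beta$. It vanishes when these three vectors do. Lemma 2 and (S1) now give

$$\langle|W|^2\rangle\le KP,\qquad\|\operatorname{Cov}(\mathbf u,\mathbf v)\|_{\rm op}\le C(1+\|A\|)^2.\tag{S10}$$

*Response.* Let $O$ be a polynomial in $W$ of degree at most two. Move either $\theta$ or $(X,\bar{\boldsymbol\epsilon},\bar{\mathbf z})$ at unit Euclidean speed. Then $\dot L$ is also such a polynomial, and $\langle O\rangle$ changes at rate

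$$\langle\nabla O\cdot\dot W\rangle-s\operatorname{Cov}(O,\dot L).$$

By stability and (S1), this rate is at most $K\langle|\nabla O|^2\rangle^{1/2}\langle1+|\nabla\dot L|^2\rangle^{1/2}$ in absolute value. The last factor is at most $K\sqrt P$ when $\theta$ moves, and at most $K$ when the frozen variables move.

Take $O=\partial_\theta L$, whose average is $\partial_\theta F$. Its explicit $\theta$-derivatives have averages bounded by $KP$. Hence $|\nabla_\theta^2F|\le KP$, which proves the first claim.

Next take $O$ to be $|\mathbf u|^2$, $|\mathbf v|^2$, or a linear form in $\mathbf u$ or $\mathbf v$. The quantities

$$\langle|\mathbf u|^2\rangle,\qquad\langle|\mathbf v|^2\rangle,\qquad|\langle\mathbf u\rangle|^2,\qquad|\langle\mathbf v\rangle|^2$$

then have gradients at most $K\sqrt P$ in the frozen Gaussian variables. So does $F$, by the envelope theorem. By (S1), all five have variance $O(P)$. In addition, $|\mathbf u|^2$ and $|\mathbf v|^2$ have variance at most $KP$ under $\langle\cdot\rangle$.

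*Time derivative.* The derivatives of $\mathcal E_t$ in $n_i$, $\phi_j$ and $A_{ij}$ are $u_i$, $v_j$ and $\sqrt t\,u_iv_j$. These are locally Lipschitz, so mixed derivatives commute almost everywhere:

$$\partial_{A_{ij}}u_i=\sqrt t\,\partial_{n_i}(u_iv_j),\qquad\partial_{A_{ij}}v_j=\sqrt t\,\partial_{\phi_j}(u_iv_j).$$

Integrating by parts in $2P\sqrt t\,\partial_tf_P=\mathbb E\langle\mathbf u\cdot A\mathbf v\rangle$ therefore gives

$$\begin{aligned}2P^2\partial_tf_P={}&\mathbb E\big\langle|\mathbf v|^2\operatorname{div}_{\mathbf n}\mathbf u+|\mathbf u|^2\operatorname{div}_{\boldsymbol\phi}\mathbf v+2\,\mathbf u\cdot(\partial_{\mathbf n}\partial_{\boldsymbol\phi}\mathcal E_t)\mathbf v\big\rangle\\&-s\,\mathbb E\langle|\mathbf u|^2|\mathbf v|^2\rangle+s\,\mathbb E\|\langle\mathbf u\mathbf v^\top\rangle\|_{\rm F}^2.\end{aligned}$$

The mixed Hessian has bounded operator norm, so its term is $O(P)$. By (S10), the last squared norm equals $|\langle\mathbf u\rangle|^2|\langle\mathbf v\rangle|^2+O(KP)$. Both divergences are bounded by $CP$. The variance bounds therefore let us factorize every remaining expectation, with error $O(P^{3/2})$. ∎

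## S4. Proof of Theorem 1

### A. Propagation of the order parameters

At $t=0$, the rows and columns decouple. The columns are copies of (4). Each row has energy $n^2/[2(1+\chi)]$ and $u=n/(1+\chi)$. Under the tilt, this $u$ is Gaussian with mean $\sqrt{\bar q}\,\bar\epsilon/x$ and variance $r\delta$. Equations (3), (5) and the law of large numbers give

$$\mathbf o_P(0,\theta(0))\to\mathbf o,\qquad f_P(0,\theta(0))\to\frac{\Phi_{\rm fix}(s)}s+\frac12\mathcal H(\mathbf o).$$

Put $G(t,\zeta)=f_P(t,\theta(t)+\zeta)$. By (S7) and (S9), $2\dot\theta\cdot\nabla_\theta f_P=-\nabla\mathcal H(\mathbf o)\cdot\mathbf o_P$. Lemma 3 then gives, for $t\le t_1$ and small $\zeta$,

$$2\partial_tG=\mathcal H(\mathbf o_P-\mathbf o)-\mathcal H(\mathbf o)+O(P^{-1/2}).\tag{S11}$$

Let $d(t)=|\mathbf o_P(t,\theta(t))-\mathbf o|$. Since $\mathbf o_P$ is Lipschitz in $\zeta$ and $\mathcal H$ is quadratic,

$$\big|\partial_t[G(t,\zeta)-G(t,0)]\big|\le C\big(|\zeta|\,d(t)+|\zeta|^2+P^{-1/2}\big).$$

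We also have $G(t,\zeta)-G(t,0)=\zeta\cdot\nabla_\theta f_P(t,\theta(t))+O(|\zeta|^2)$. Integrate in time and take the supremum over $|\zeta|=P^{-1/4}$. The invertibility of (S9) gives

$$d(t)\le d(0)+CP^{-1/4}+C\int_0^td(t')\,\mathrm dt'.$$

By Gronwall's inequality, $d\to0$ uniformly on $[0,t_1]$. Integrating (S11), we obtain for every $t<1$

$$\mathbf o_P(t,\theta(t))\to\mathbf o,\qquad f_P(t,\theta(t))\to\frac{\Phi_{\rm fix}(s)}s+\frac{1-t}2\mathcal H(\mathbf o).\tag{S12}$$

### B. The end of the path

Write $F(t,\ell)$ for $F$ on the path with $\ell$ left free. Let $\mathcal G$ be the event that (S2) holds and $|\bar{\boldsymbol\epsilon}|+|\bar{\mathbf z}|\le C\sqrt P$. We claim that on $\mathcal G$, for $t\in[\frac12,1]$ and $\ell\in[0,2]$,

$$|F(t,\ell)-F(1,\ell)|\le C\sqrt{1-t}\,P,\tag{S13}$$

with $C$ independent of $t$.

Put $\Lambda=1+|Y|^2/P$. All terms on the right of (S8) are nonnegative, and their sum at $\mathbf w=0$ is at most $CP\Lambda$. Any minimizer thus satisfies $|A\mathbf w|^2+|\mathbf w|_1\le CP\Lambda$. By (S2), $|\mathbf w|\le C\sqrt P\,\Lambda$. Comparing the objectives at times $t$ and $1$ on this ball gives

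$$|\mathcal E_t-\mathcal E_1|\le C\sqrt{1-t}\,P\Lambda^2.$$

The same bounds at $Y=0$ give $|\nabla U(0)|\le C\sqrt P$. By Lemma 2 and (S1), $\langle\Lambda^2\rangle\le C$ at both times. By Jensen's inequality, $F(1,\ell)-F(t,\ell)$ lies between the averages of $\mathcal E_1-\mathcal E_t$ under the two tilted measures. This proves (S13).

Part (a) follows from (S12), (S13) and $\operatorname{Var}F\le CP$, by letting $P\to\infty$ and then $t\to1$.

For $s>0$, Jensen's inequality also gives $F\ge\langle\mathcal E_t\rangle\ge\langle|\mathbf u|^2/2+\boldsymbol\phi\cdot\mathbf v\rangle$. Here $\mathbb E\langle\boldsymbol\phi\cdot\mathbf v\rangle/P=2\hat D\partial_{\hat D}f_P+2\hat B\partial_{\hat B}f_P$, whose limit is $O(1-t)$. Hence

$$\Phi_{\rm fix}(s)\ge s\rho/2>0\qquad(s>0).\tag{S14}$$

### C. The rate function

At $t=1$, the loss is a Moreau envelope in $\mathbf y$. Its gradient is the residual $\mathbf u=\boldsymbol\epsilon+A\mathbf v$, which is 1-Lipschitz in $\mathbf y$ and satisfies $|\mathbf u|\le|\mathbf y|$. The potential $U$ is $\min(1,1+s)$-strongly convex. On $\mathcal G$, (S1) gives

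$$0\le-\Phi_P''(s)=\frac{\operatorname{Var}\mathcal E}P\le C,$$

locally uniformly on $I$. Hence $\Phi_{\rm fix}$ is concave and $C^1$, and $\Phi_P'\to\Phi_{\rm fix}'$ in probability. Under the tilt $s$, the ratio $\mathcal E/P$ concentrates at $\Phi_{\rm fix}'(s)$. Concavity and (S14) give $\xi_\star>0$.

If $r<1$ and $\nu=0$, then $\mathcal E$ is at least the unregularized loss, which is half a chi-square variable with $N-P$ degrees of freedom. Thus $\Phi_{\rm fix}(s)\le\frac{1-r}{2r}\log(1+s)$ for $s<0$. Letting $s\to-1$ forces $\xi_c=\infty$, which completes part (b).

The bound $0\le\mathcal E\le|\mathbf y|^2/2$ gives $\Phi_{\rm fix}(s)\le C+C\log(1+s)$ for $s>0$. So $\Phi_{\rm fix}'(s)\to0$ as $s\to\infty$, and every $\xi\in(0,\xi_c)$ equals $\Phi_{\rm fix}'(s)$ for some $s\in I$.

Chernoff's inequality at this $s$ gives the upper bound on $\mathbb P_{\rm fix}(\mathcal T_\xi)$. For the lower bound, take $\xi'=\Phi_{\rm fix}'(s')$ slightly farther from $\xi_\star$ than $\xi$. Under the tilt $s'$, the event $\mathcal T_\xi$ holds w.h.p., and the log-likelihood ratio is

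$$P\Phi_P(s')-s'\mathcal E=P\psi_{\rm fix}(\xi')+o(P).\tag{S15}$$

Therefore $\mathbb P_{\rm fix}(\mathcal T_\xi)\ge e^{-P\psi_{\rm fix}(\xi')-o(P)}$. The function $\psi_{\rm fix}$ is finite and convex on $(0,\xi_c)$, hence continuous. Letting $\xi'\to\xi$ proves part (c). ∎

## S5. Proof of Theorem 2

Let $s\ne0$ be the point of $I$ closest to zero at which $\Phi_{\rm fix}'(s)=\xi$.

### A. No frozen signal

Fix $M,\eta>0$. Choose the constants in $\mathcal G$ so that it fails with probability at most $2e^{-MP}$. Then choose $t<1$ so that the $t$-dependent terms in (S12) and (S13) are at most $\eta$ and $\eta P$, respectively.

Since $\langle\mathbf u\rangle=0$, we have $\nabla_XF=\sqrt{t/P}\,\operatorname{Cov}(\mathbf u,\mathbf v)$. By (S10), its Frobenius norm is $O(1)$ on the convex set $\{\|A\|\le C\}$. Extend $F$ from this set with the same Lipschitz constant. The extension deviates from its median by $\eta P$ with probability at most $2e^{-cP^2}$. Its median divided by $P$ has the limit given in (S12).

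Consequently $|\Phi_P(s)-\Phi_{\rm fix}(s)|\le4|s|\eta$ outside an event of probability at most $3e^{-MP}$, for large $P$. The conditional Chernoff bound gives

$$\mathbb P(\mathcal T_\xi)\le3e^{-MP}+e^{-P[\psi_{\rm fix}(\xi)-4|s|\eta]}.$$

Here $M$ and $\eta$ are arbitrary. The matching lower bound follows by averaging Theorem 1(c).

### B. A nonzero frozen signal

*The residual aligns with the signal.* The function $F(t,\ell)$ is convex in $\ell$. For $s>0$, (S8) shows that $U$ is jointly convex in $(Y,\ell)$, so Prékopa's theorem applies. For $s<0$, use the convexity of $\mathcal E_t$ in $\ell$ and Hölder's inequality.

At $t=1$ we have $\partial_\ell F=\langle\mathbf u\rangle\cdot A\mathbf b$, and (S1) gives $|\partial_\ell^2F|\le CP$ on $\mathcal G$. Combine these facts with (S12), (S13) and the concentration of $F$. For $0<\eta<1$, w.h.p.,

$$\eta\,\langle\mathbf u\rangle\cdot A\mathbf b+C\eta^2P\ge F(1,1+\eta)-F(1,1)\ge\big(\eta\mu-C\sqrt{1-t}-o(1)\big)P.$$

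By (S5), $\mu>0$. Choose $\eta$ small and then $t$ close to one. With $\mathbf e=A\mathbf b/|A\mathbf b|$ and $\alpha=\mathbf e\cdot\mathbf u$, we obtain $\langle\alpha\rangle\ge c\sqrt P$ w.h.p. The bound persists for all tilts $s'$ near $s$, because $|\partial_s\langle\alpha\rangle|=|\operatorname{Cov}(\alpha,\mathcal E)|\le C\sqrt P$.

Put $\alpha'=\mathbf e\cdot A\mathbf v=\mathbf e\cdot(\mathbf u-\boldsymbol\epsilon)$. Under the tilt $s'$, integration by parts gives $\langle\boldsymbol\epsilon\rangle=-s'\langle\mathbf u\rangle$, so $\langle\alpha'\rangle=(1+s')\langle\alpha\rangle$. Both $\alpha$ and $\alpha'$ have bounded variance by (S1). Thus, w.h.p. under this tilt,

$$\alpha\alpha'\ge c_1P,\qquad\alpha^2+\alpha'^2\le CP,\tag{S16}$$

with positive constants that are uniform for $s'$ near $s$.

*Stretching changes the loss at first order.* For $|\vartheta|\le\frac12$, let $A_\vartheta=(\mathbb 1+\vartheta\,\mathbf e\mathbf e^\top)A$, keeping the teacher and the noise unchanged. Using the old minimizer as a trial vector gives

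$$\mathcal E(A_\vartheta)\le\mathcal E(A)+\vartheta\alpha\alpha'+\tfrac12\vartheta^2\alpha'^2.$$

For the reverse inequality, use the dual trial vector $(\mathbb 1+\vartheta\,\mathbf e\mathbf e^\top)^{-1}\mathbf u$, which leaves the bilinear term of $L$ unchanged. With $\vartheta'=\vartheta/(1+\vartheta)$, it gives

$$\mathcal E(A_\vartheta)\ge\mathcal E(A)+\vartheta'\alpha\alpha'-\tfrac12\vartheta'^2\alpha^2.$$

On the event (S16), therefore,

$$\mathcal E(A_\vartheta)=\mathcal E(A)+\vartheta\alpha\alpha'+O(\vartheta^2P).\tag{S17}$$

*Its cost is of second order.* Given $\mathbf e$, the vector $\mathbf k=X^\top\mathbf e$ is independent of $(\mathbb 1-\mathbf e\mathbf e^\top)X$. Its component along $\mathbf b$ has a chi law with $N$ degrees of freedom. Its other $P-1$ components are independent standard Gaussians.

The map $A\mapsto A_\vartheta$ is invertible. It multiplies $\mathbf k$ by $1+\vartheta$ and preserves both $\mathbf e$ and $(\mathbb 1-\mathbf e\mathbf e^\top)X$. The log-likelihood ratio of the stretched design, evaluated at $A_\vartheta$, is therefore

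$$\frac{(1+\vartheta)^2-1}2|\mathbf k|^2-(N+P-1)\log(1+\vartheta)=O(\vartheta^2P)+o(P)\tag{S18}$$

w.h.p., since $|\mathbf k|^2$ is chi-square with $N+P-1$ degrees of freedom.

*The lower bound.* Take $s'$ slightly closer to zero than $s$, and put $\xi'=\Phi_{\rm fix}'(s')$. By the choice of $s$, the number $\eta=|\xi-\xi'|$ is positive, and it tends to zero as $s'\to s$.

Sample $A$ from its usual law and $Y$ from the tilt $s'$. Then replace $A$ by $A_\vartheta$, with $\vartheta=2(\xi-\xi')/c_1$. For small $\eta$, (S16) and (S17) show that the new data lie in $\mathcal T_\xi$ w.h.p. Their log-likelihood ratio is the sum of (S15) and (S18). Hence

$$\limsup_{P\to\infty}-\frac1P\log\mathbb P(\mathcal T_\xi)\le\psi_{\rm fix}(\xi')+C\eta^2.$$

On the other hand,

$$\psi_{\rm fix}(\xi)\ge\Phi_{\rm fix}(s')-s'\xi=\psi_{\rm fix}(\xi')+|s'|\eta.$$

For small $\eta$ we have $|s'|\eta>C\eta^2$. Theorem 1(c) now gives the claim. ∎

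## S6. Proof of Theorem 3

### A. A strong binary teacher

Under $\mathbb P$, the responses are independent $\mathcal N(0,1+R^2)$ variables. All of them satisfy $y_i^2\le r\xi$ with probability at least $(c/R)^N$. On that event, $\mathcal E\le|\mathbf y|^2/2\le P\xi$ for large $P$.

Conversely, $\mathcal E\le P\xi$ implies that the minimizer satisfies $|\mathbf w|_1\le CP$ and $|\boldsymbol\epsilon+A\mathbf v|\le\sqrt{2P\xi}$. Whatever the signs of the teacher,

$$|\mathbf v|\ge|\mathbf v|_1/\sqrt P\ge(R-C)\sqrt P.$$

Since $r<1$, the smallest singular value of $A$ is at least $c$ w.h.p. For large $R$, the event therefore forces $|\boldsymbol\epsilon|\ge cR\sqrt P$. This has probability at most $e^{-cPR^2}$, after decreasing $c$.

### B. Lasso beyond the interpolation threshold

For $\xi\ge1/r$, Cramér's theorem shows that $P\xi\le|\boldsymbol\epsilon|^2/2\le2P\xi$ has probability at least $e^{-P\xi}$ for large $P$. Given such noise, the entries of $A^\top\boldsymbol\epsilon$ are independent centred Gaussians of variance at most $4\xi$. They all lie in $[-\lambda/2,\lambda/2]$ with probability at least $(c/\sqrt\xi)^P$. Then $\mathbf w=0$ is optimal and $\mathcal E\ge P\xi$. For large $\xi$, the product of these two probabilities exceeds $e^{-2P\xi}$.

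Since $r>1$, w.h.p. the design has a right inverse $A^+$ of bounded norm. The trial vector $A^+\boldsymbol\epsilon$ gives $\mathcal E\le C\sqrt P\,|\boldsymbol\epsilon|$. So $\mathcal E\ge P\xi$ forces $|\boldsymbol\epsilon|\ge c\xi\sqrt P$, which has probability at most $e^{-cP\xi^2}$ for large $\xi$. ∎

## S7. Consistency check for Ridge

Let $g(w)=\lambda w^2/2$ and $\nu=0$. Equations (5) show that $\chi$ and $\chi_1=\chi+s\Delta$ do not depend on $b$, and that

$$\frac1{\chi_1}=\lambda+\frac1{r(1+s+\chi_1)}.$$

The terms in $\bar q$ and $\bar\rho$ cancel in (6). The frozen signal contributes $\frac{s\lambda}2(1-\lambda\chi_1)\,\mathbb Eb^2$.

Here the loss is also the quadratic form $\mathcal E=\frac\lambda2\,\mathbf y^\top(AA^\top+\lambda)^{-1}\mathbf y$. Direct Gaussian integration shows that the signal contributes

$$\frac{s\lambda}{2P}\,\mathbf b^\top\Big[\mathbb 1-\lambda\Big(\frac{A^\top A}{1+s}+\lambda\Big)^{-1}\Big]\mathbf b$$

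to $\Phi_P(s)$. By the Marchenko–Pastur equation, the normalized trace of this resolvent tends to $\chi_1$. Rotation invariance then shows that the two expressions agree.
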